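\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Sharp Approximation Threshold for Sparse PCA\\
via Rotation and Truncation at Fixed Cardinality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse PCA by rotation and truncation looks for an orthonormal basis of the
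principal subspace that retains as much energy as possible when each vector is
cut to its $k$ largest entries. We determine how well this objective can be
approximated in the worst case. For every fixed $k$ and $\delta>0$, a randomized
polynomial-time algorithm retains at least $64/(9\pi^2)-\delta\approx0.7205-\delta$
of the optimal energy, for any dimension and any number of components. Unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, no such algorithm guarantees
$64/(9\pi^2)+\delta$. The same threshold holds for block sparse PCA of an
arbitrary data matrix with orthonormal scores. The algorithm solves a
semidefinite relaxation, draws a determinantal sample, and takes one Procrustes
step. Its analysis rests on a sharp lower bound for the nuclear norm of a
determinantal sample. Two further results follow. Under the same complexity
assumption, the base $e$ in Nikolov's $e^r$-approximation for determinant
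maximization is optimal. Unconditionally, projective measurements attain at
least $64/(9\pi^2)$ of the optimal success probability in finite-dimensional
quantum state discrimination, and this constant is sharp.
\end{abstract}

\section{Introduction}
Sparse principal components are usually wanted several at a time. Finding them
jointly involves two difficulties: choosing good supports, and making the
components fit together. This paper measures the second difficulty exactly, for
a standard formulation of the problem.

\subsection{PCA and sparse PCA}
Principal component analysis (PCA) summarizes a data matrix
$A\in\R^{n\times p}$ by $r$ orthonormal loadings $V\in\R^{p\times r}$. These are
typically dense. Sparse PCA asks for loadings that involve few variables.
Deflation methods compute them one by one, and block methods compute them
together.

\subsection{Rotation and truncation}
Hu, Pan, Wang and Wu \cite{hu} proposed the block method SPCArt, which
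alternately rotates $V$ and truncates its small entries. They also showed that
SPCArt, GPower \cite{journee} and TPower \cite{yuan} come from a common matrix
approximation problem. With a cardinality constraint, and for $r\le n$, it reads
\begin{equation}\label{eq:problem}
\min_{X\in\R^{p\times r},\,Y\in\R^{n\times r}}\|A-YX^T\|_F^2,
\quad\text{s.t.}\ Y^TY=I,\ \ \|X_i\|_0\le k\ \ \forall i.
\end{equation}
Let $T_k$ keep the $k$ entries of largest magnitude. For fixed $Y$ the best
loadings are $X_i=T_k(A^TY_i)$, and the residual is $\|A\|_F^2-f(Y)$, where
\begin{equation}\label{eq:f}
f(Y)=\sum_{i=1}^r\|T_k(A^TY_i)\|_2^2,\qquad \OPT=\max_{Y^TY=I}f(Y).
\end{equation}
We call $f$ the \emph{retained energy}. Two cases are of interest.
\begin{itemize}
\item \emph{Sparse rotation.} If $A=V^T$, then $n=r$ and $Y$ is an orthogonal
matrix. The value $f(Y)$ is the energy of the rotated basis $VY$ that survives
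truncation. This is SPCArt with truncation by sparsity, except that the
loadings are scaled to unit length afterwards and not inside the objective.
\item \emph{Block sparse PCA.} If $A$ is the data matrix, then $f(Y)$ is the
variance explained by $k$-sparse loadings with orthonormal scores $Y$. This is
block GPower with a cardinality constraint. For $r=1$ it is the usual sparse PCA
problem.
\end{itemize}
Alternating between $X$ and $Y$ never decreases $f$, but this says nothing about
the distance to $\OPT$. For fixed $k$, one component can be found exactly by
enumerating supports. We ask what can be guaranteed when $r$ is part of the
input.

\subsection{Our results}
Throughout,
\[
\gamma=\frac{8}{3\pi},\qquad \gamma^2=\frac{64}{9\pi^2}\approx0.7205 .
\]

\begin{theorem}\label{thm:main}
Fix an integer $k\ge1$ and $\delta>0$.
\begin{enumerate}
\item[(a)] There is a randomized polynomial-time algorithm that, given any $A$
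and $r\le n$, returns a feasible $Y$ with $f(Y)\ge(\gamma^2-\delta)\OPT$ with
probability at least $2/3$.
\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such algorithm
guarantees $f(Y)\ge(\gamma^2+\delta)\OPT$, even for sparse rotation.
\end{enumerate}
\end{theorem}

The ratio concerns the retained energy, not the residual. Orthogonality is
imposed on $Y$, as in \cite{hu,journee}, and the truncated loadings $X$ need not
be orthogonal.

The proof has three further consequences. (1) For unbounded $k$, the block
problem reduces to the one-component problem: an $\alpha$-approximate solver for
one component gives ratio arbitrarily close to $\alpha\gamma^2$ for sparse
rotation, and to $\alpha\gamma^2/(1+2/\sqrt r)$ in general
(Theorem~\ref{thm:oracle}). (2) Determinant maximization in $\R^r$ cannot be
approximated within $e^{(1-\delta)r}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$
(Corollary~\ref{cor:det}). (3) The worst ratio between projective and general
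measurements in state discrimination, over all finite dimensions, is $\gamma^2$
(Corollary~\ref{cor:povm}).

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} gives
the algorithm and its analysis, and Section~\ref{sec:hard} gives the matching
hardness result. Section~\ref{sec:relation} treats the two other problems.
The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}
\emph{1. Rotation and power methods.} The bounds in \cite{hu} compare truncated
loadings with the current rotation, not with the best one. Convergence of the
iterates and local rates for polar ascent are studied in \cite{solari}.
Statistical guarantees for varimax rotation \cite{rohe} assume a random model.
We know of no earlier sharp worst-case ratio for \eqref{eq:f}.

\emph{2. Approximation of sparse PCA.} For one component and unbounded $k$,
ratio $p^{-1/3}$ is attainable in polynomial time \cite{chan}. For several
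components, recent work mostly requires orthonormal \emph{loadings}, which is a
different constraint from ours. It includes approximation schemes for fixed rank
and a fixed number of components \cite{asteris,delpia}, and relaxations with
instance-wise certificates \cite{corywright}. Kumar et al.\ \cite{kumar} exhibit
an obstacle to reducing sparse subspace estimation to one component by
deflation.

\emph{3. The constant.} The number $8/(3\pi)$ is the limiting mean singular value
of a normalized square Gaussian matrix. Its square appears in the little
Grothendieck problem over the orthogonal group \cite{bks}, and in the
discrimination of random quantum states \cite{montanaro}. In those works the
relevant matrix is Gaussian or has independent uniform columns. Here its columns
must be chosen from an arbitrary list.

\emph{4. Determinants.} Nikolov \cite{nikolov} rounds a convex relaxation of
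determinant maximization with loss $e^r$. Hardness within $c^r$ for some $c>1$
is proved in \cite{disumma}. Volume sampling is used as a rounding method for
experimental design in \cite{nst}. We use the fact that determinant and
expectation commute for Poisson samples, as does \cite{dlm}.

\emph{5. Hardness of covering.} Our reduction follows the plan of Feige's
reduction for maximum coverage \cite{feige}. We replace his partitions of a set
by random orthogonal decompositions of a space. A new issue is that a solution
may use only part of the subspace attached to a label.

\section{Rotation and Truncation from a Determinantal Start}\label{sec:method}
The method replaces the orthonormal columns of $Y$ by a weighted family of unit
vectors. It optimizes this family, samples from it, and orthogonalizes the
sample. Table~\ref{tab:notation} collects the notation.

\begin{table}[h]
\caption{Notation.}\label{tab:notation}
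\centering\small
\begin{tabular}{|c|l|}
\hline
$X_i$ & the $i$th column of $X$\\\hline
$\|B\|$, $\|B\|_*$ & the largest singular value, and the sum of the singular values\\\hline
$\mathrm{Polar}(B)$ & a matrix $Y$ with $Y^TY=I$ and $\tr(Y^TB)=\|B\|_*$\\\hline
candidate & a vector $y=Ax$ with $\|x\|_2=1$ and $\|x\|_0\le k$\\\hline
$U_S$ & the matrix with columns $u_b$, $b\in S$\\\hline
$(N)_j$ & $N(N-1)\cdots(N-j+1)$\\\hline
\end{tabular}
\end{table}

\subsection{Motivation}
We have $f(Y)=\sum_i\max_y\ip{y}{Y_i}^2$, where $y$ runs over the candidates.
The columns of $Y$ satisfy $\sum_iY_iY_i^T\preceq I$. Allowing fractional
weights in this inequality makes the problem convex.

\begin{definition}
A \textbf{frame} is a finite family of unit vectors $u_b\in\R^n$ with weights
$w_b>0$ such that $M=\sum_bw_bu_bu_b^T\preceq I$. Its \textbf{determinantal
sample} is the random set $S$ with
\[
\Pr(T\subseteq S)=\det K_{T,T}\ \text{ for all }T,\qquad
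K_{bb'}=\sqrt{w_bw_{b'}}\,\ip{u_b}{u_{b'}} .
\]
\end{definition}

Since $0\preceq K\preceq I$, this random set exists, has at most $n$ elements,
and can be drawn in polynomial time \cite{hough}. It satisfies
$\Pr(b\in S)=w_b$ and $\operatorname{Var}|S|\le\E|S|=\tr M$. Given $b\in S$,
the rest of $S$ is determinantal, with a Schur complement of $K$ as kernel.

Independent sampling would be wasteful. If the frame is already an orthonormal
basis, $n$ independent draws miss about a fraction $1/e$ of it. The
determinantal sample returns the whole basis.

\subsection{Objective and optimization}
For a finite list $\cY$ of candidates, define
\begin{equation}\label{eq:primal}
\SDP(\cY)=\max\sum_{y\in\cY}y^TM_yy,\quad\text{s.t.}\ M_y\succeq0,\ \
M:=\sum_yM_y\preceq I,\ \ \tr M\le r.
\end{equation}
The dual program is
\begin{equation}\label{eq:dual}
\min\ \tr H+\mu r,\quad\text{s.t.}\ H\succeq0,\ \ \mu\ge0,\ \
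D:=H+\mu I\succeq yy^T\ \ \forall y\in\cY .
\end{equation}
Both are strictly feasible, so their values agree and are attained. For $n=r$
they are the classical programs of quantum detection theory \cite{ykl}.

\subsubsection{Choose the list}
An \emph{$\alpha$-solver}, where $0<\alpha\le1$, takes any positive semidefinite
$\Sigma\in\R^{p\times p}$. It returns a $k$-sparse unit vector $x$ for which
$x^T\Sigma x$ is at least $\alpha$ times the maximum over such vectors. For
$D\succ0$, the constraint $D\succeq yy^T$ means $x^TA^TD^{-1}Ax\le1$. So
searching for a violated constraint is a one-component sparse PCA problem.
Appendix~\ref{app:impl} deduces the following.

\begin{proposition}\label{prop:list}
For $0<\delta<1$, one can find a list with $\SDP(\cY)\ge(1-\delta)\alpha\OPT$.
The running time and the number of calls to an $\alpha$-solver are polynomial
in the input size and $1/\delta$.
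\end{proposition}

\subsubsection{Sample, rotate and truncate}
Diagonalize every $M_y$ in an optimal solution. This gives a frame $(w_b,u_b)$
in which each index $b$ carries a candidate $y_b$. By complementary slackness,
\begin{equation}\label{eq:kkt}
Du_b=\ip{y_b}{u_b}\,y_b,\qquad (D-\mu I)(I-M)=0,\qquad \SDP(\cY)=\tr(DM).
\end{equation}
Algorithm~\ref{alg} applies one Procrustes step and one truncation to a sample
of this frame. Further alternating steps can only increase $f$.

\begin{algorithm}[h]
\caption{Rotation and truncation from a determinantal start}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $A$, $r$, $k$, $\delta$, and an $\alpha$-solver.
\STATE Build $\cY$ by Proposition~\ref{prop:list}. Solve \eqref{eq:primal} to get the triples $(w_b,u_b,y_b)$.
\STATE Draw the determinantal sample $S$.
\STATE Let $Y=\mathrm{Polar}(B)$, where $B$ has columns $\ip{y_b}{u_b}y_b$, $b\in S$.
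\STATE If $|S|>r$, keep the $r$ columns with largest $\ip{y_b}{Y_b}^2$. If $|S|<r$, add orthonormal columns.
\STATE \textbf{Output:} $Y$, and $X_i=T_k(A^TY_i)$ for all $i$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
The analysis rests on the next inequality, proved in Appendix~\ref{app:round}.

\begin{theorem}\label{thm:round}
Let $S$ be the determinantal sample of a frame with matrix $M$. Let $D\succeq0$
satisfy $(D-\mu I)(I-M)=0$ for some $\mu\ge0$. Then
\[
\E\|DU_S\|_*\ \ge\ \gamma\,\tr(DM).
\]
In particular, if $M=I$, then $\E\|DU_S\|_*\ge\gamma\tr D$ for every
$D\succeq0$.
\end{theorem}

For $M=D=I$, the theorem says that the expected mean singular value of the
sample is at least that of a large Gaussian matrix, whatever the frame.

\begin{theorem}\label{thm:oracle}
Put $\epsilon_r=0$ if $n=r$, and $\epsilon_r=2/\sqrt r$ otherwise. For any $k$
and $0<\delta<1$, a randomized algorithm with access to an $\alpha$-solver
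returns, with probability at least $2/3$, a feasible $Y$ with
\[
f(Y)\ge(1-\delta)\,\frac{\alpha\gamma^2}{1+\epsilon_r}\,\OPT .
\]
Its running time and number of calls are polynomial in the input size and
$1/\delta$.
\end{theorem}

\begin{proof}
We assume here that \eqref{eq:primal} is solved exactly. Appendix~\ref{app:impl}
shows that inverse polynomial accuracy suffices.

Let $G$ be the sum of $\ip{y_b}{Y_b}^2$ over the sampled columns that are kept.
Then $G\le f(Y)$ and $G\le\SDP(\cY)$. Put
\[
Q=\max(1,|S|/r)\sum_{b\in S}\ip{y_b}{u_b}^2 .
\]
By \eqref{eq:kkt}, $B=DU_S$. The Cauchy--Schwarz inequality gives
\[
\|DU_S\|_*=\sum_{b\in S}\ip{y_b}{u_b}\ip{y_b}{Y_b}\le\sqrt{GQ}.
\]
If $n=r$, then $|S|\le r$. In general, given $b\in S$, the variable $|S|-1$ has
mean and variance at most $r$, so $\E[(|S|-r)_+\mid b\in S]\le1+\sqrt r$. In
both cases $\E Q\le(1+\epsilon_r)\SDP(\cY)$. By Cauchy--Schwarz again and
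Theorem~\ref{thm:round},
\begin{equation}\label{eq:ratio}
\E G\ \ge\ \frac{(\E\|DU_S\|_*)^2}{\E Q}\ \ge\
\frac{\gamma^2}{1+\epsilon_r}\,\SDP(\cY).
\end{equation}
Since $0\le G\le\SDP(\cY)$, the best of $O(1/\delta)$ independent samples is
within a factor $1-\delta$ of this bound with probability at least $2/3$. Apply
Proposition~\ref{prop:list} and rescale $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For fixed $k$, enumerating supports gives a polynomial-time $1$-solver. So
Theorem~\ref{thm:oracle} suffices when $r\ge16/\delta^2$. For smaller $r$, note
that
\[
\sqrt{\OPT}=\max\{\|AX\|_*:\ \|X\|_F=1,\ \|X_i\|_0\le k\ \forall i\},
\]
and that $Y=\mathrm{Polar}(AX)$ has $f(Y)\ge\|AX\|_*^2$ for every such $X$. There
are at most $p^{kr}$ support patterns. On each of them $\|AX\|_*$ is a seminorm
in the bounded dimension $kr$. A $\delta/8$-net of the unit sphere therefore
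finds its maximum within a factor $1-\delta/8$.
\end{proof}

\section{The Ratio Cannot Be Improved}\label{sec:hard}
We show that it is hard to tell a list containing an orthonormal basis from a
list in which no selection does better than random vectors.

\begin{theorem}\label{thm:gap}
For every $\delta>0$ there are a constant $\kappa$ and a randomized
polynomial-time map from SAT formulas to matrices $W$ with the following
properties. The matrix $W$ has $r$ rows and unit columns, and
$WW^T\preceq\kappa I$.
\begin{itemize}
\item If the formula is satisfiable, some $r$ columns of $W$ are orthonormal.
\item Otherwise, with probability at least $0.99$, every $r\times r$ matrix $B$
whose columns are columns of $W$, with repetition allowed, satisfies
\[
\max_{Y^TY=I}\sum_i\ip{B_i}{Y_i}^2\le(\gamma^2+\delta)r
\qquad\text{and}\qquad \det(B)^2\le e^{-(1-\delta)r}.
\]
\end{itemize}
\end{theorem}

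Real entries are understood to be generated to polynomially many bits. The
resulting errors in our objectives can be made exponentially small, and do not
affect any gap below.

\subsection{Construction}\label{sec:construction}
We start from Label Cover. An instance is a simple biregular bipartite graph on
$\cI\cup\cJ$, with a map $\pi_{ij}:[L]\to[L]$ on each edge $ij$. A labeling
$\sigma$ satisfies the edge if $\pi_{ij}(\sigma(i))=\sigma(j)$. For every $s>0$
there is an $L$ for which it is NP-hard to distinguish two cases: some labeling
satisfies all edges, or every labeling satisfies at most a fraction $s$ of them
\cite{almss,raz,feige}.

Fix large integers $q$ and $m$, and put $N=qm$. A \emph{cell} is a tuple
$\xi=(j;i_1,\dots,i_q)$, where $j\in\cJ$ and $i_1,\dots,i_q$ are neighbors of
$j$, not necessarily distinct. Let $\cC$ be the set of cells. A cell has $q$
\emph{slots}, and slot $h$ is owned by $i_h$. By biregularity, every $i\in\cI$
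owns the same number $d$ of slots. Give each cell its own copy of $\R^N$. The
total dimension is
\[
r=N|\cC|=dm|\cI| .
\]
All the following random matrices are independent and Haar distributed.
\begin{enumerate}
\item For each cell $\xi$ and label $\ell$, draw $O_{\xi,\ell}\in SO(N)$. Split
its columns into $q$ groups of size $m$, one for each slot.
\item For $i\in\cI$ and a label $a$, form $J_{i,a}\in\R^{r\times dm}$ as follows.
For each slot owned by $i$, in a cell $\xi=(j;\dots)$, take that slot's group of
columns of $O_{\xi,\pi_{ij}(a)}$, placed in the space of $\xi$. These $dm$
columns are orthonormal.
\item Draw $R_{i,a}\in SO(dm)$. Let $W$ consist of the $Lr$ columns of all the
matrices $J_{i,a}R_{i,a}$.
\end{enumerate}
On each cell, $WW^T$ is a sum of $qL$ orthogonal projectors, and it has no
entries between cells. So $\kappa=qL$ works. If $\sigma$ satisfies all edges,
the matrices $J_{i,\sigma(i)}$ together use each column of each
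$O_{\xi,\sigma(j)}$ exactly once. The corresponding $r$ columns of $W$ are then
orthonormal. The unsatisfiable case is treated in Appendix~\ref{app:hard}.

\subsection{Consequences for sparse rotation}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $W$ from Theorem~\ref{thm:gap} and let $t=\lceil\kappa/\delta\rceil$. Below
$W^T$, stack $t$ copies of $t^{-1/2}(\kappa I-WW^T)^{1/2}$. Every added row has
squared length at most $\delta$. Repeat every row $k$ times and divide by
$\sqrt{k\kappa}$. The resulting matrix $V$ satisfies $V^TV=I$. For every unit
vector $u$,
\[
\max_b\ip{W_b}{u}^2\ \le\ \kappa\|T_k(Vu)\|_2^2\ \le\ \max_b\ip{W_b}{u}^2+\delta .
\]
With $A=V^T$, a satisfiable formula gives $\OPT\ge r/\kappa$. An unsatisfiable
one gives $\OPT\le(\gamma^2+2\delta)r/\kappa$ with probability at least $0.99$.
An algorithm with ratio $\gamma^2+3\delta$ would distinguish the two cases.
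\end{proof}

The relaxation itself has the same gap, with no complexity assumption. The
proof is also in Appendix~\ref{app:hard}.

\begin{proposition}\label{prop:tight}
For every $\delta>0$ there are $n=r$ and a list $\cY$ of unit vectors in $\R^r$
such that $\sum_i\max_{y\in\cY}\ip{y}{Y_i}^2\le(\gamma^2+\delta)\SDP(\cY)$ for
every orthogonal $Y$. Hence the constant in Theorem~\ref{thm:round} is optimal.
\end{proposition}

\section{Relation to Determinants and Measurements}\label{sec:relation}
\subsection{Determinant maximization}
Given vectors in $\R^r$, the task is to choose $r$ of them, as the columns of
$B$, so as to maximize $\det(B)^2$. Nikolov \cite{nikolov} approximates this
within $e^r$ in polynomial time. In Theorem~\ref{thm:gap} the optimum is either
$1$ or at most $e^{-(1-\delta)r}$, which gives the following.

\begin{corollary}\label{cor:det}
Fix $0<\delta<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized
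polynomial-time algorithm approximates determinant maximization in $\R^r$ within
a factor $e^{(1-\delta)r}$.
\end{corollary}

\subsection{Projective measurements}
A measurement on $\mathbb C^n$ is a finite family $M_a\succeq0$ with
$\sum_aM_a=I$. It is projective if every $M_a$ is an orthogonal projector on
$\mathbb C^n$. Given matrices $\Sigma_a\succeq0$, which are states multiplied by
their prior probabilities, its success probability is $\sum_a\tr(\Sigma_aM_a)$.
The simulation theorem of Kotowski and Oszmaniec \cite{ko} implies that
projective measurements lose at most a dimension-free factor. We obtain its
exact value.

\begin{corollary}\label{cor:povm}
For any finite family $\Sigma_a\succeq0$ on $\mathbb C^n$, some projective
measurement attains at least $\gamma^2$ times the optimal success probability.
No larger constant holds for all $n$.
\end{corollary}

\begin{proof}
The proofs of Theorem~\ref{thm:round} and \eqref{eq:ratio} hold over $\mathbb C$,
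with conjugate transposes and squared moduli. Diagonalize the matrices of an
optimal measurement. For each eigenvector $u$ of $M_a$ with $u^*\Sigma_au>0$,
put $y=\Sigma_au/\sqrt{u^*\Sigma_au}$ in $\cY$. Then $yy^*\preceq\Sigma_a$ and
$|y^*u|^2=u^*\Sigma_au$. So $\SDP(\cY)$, with $r=n$, is at least the optimum.
By \eqref{eq:ratio}, some unitary $Y$ has
$\sum_i\max_aY_i^*\Sigma_aY_i\ge\gamma^2\SDP(\cY)$. Group its columns according
to the maximizing $a$.

For sharpness, use the states $yy^T$ from Proposition~\ref{prop:tight} with
equal priors. Complex bases do not help: by \eqref{eq:weights} below, the best
value is determined by nuclear norms, and these are unchanged when columns are
multiplied by phases.
\end{proof}

\section{Conclusion}
At fixed cardinality, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the
approximation threshold for the retained energy is $64/(9\pi^2)$. One rotation
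and truncation step reaches it for sparse rotation, provided the step starts
from a determinantal sample of the relaxation.

Two questions remain open. (1) If the unit-length constraint is kept inside the
objective, as in the T-sp problem of \cite{hu}, one maximizes
$\sum_i\|T_k(VY_i)\|_2$. Our instances and Cauchy--Schwarz exclude ratios above
$8/(3\pi)$ for it, under the same assumption. Is that ratio attainable?
(2) In our hard instances, even the best rotation retains only a small constant
fraction of the energy. What is the threshold when the subspace is promised to
have an exactly $k$-sparse orthonormal basis?

\appendix
\section{A Scalar Function}
Both halves of the proof use the identity
\begin{equation}\label{eq:nuclear}
\|B\|_*=\frac1\pi\int_0^\infty\log\det(I+BB^T/t^2)\,dt,
\end{equation}
which follows from $\int_0^\infty\log(1+\sigma^2/t^2)\,dt=\pi\sigma$. On $[0,1]$
let
\[
\mathsf h(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho),\qquad
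\varphi(\rho)=\rho+(1-\rho)\log(1-\rho)=\sum_{j\ge2}\frac{\rho^j}{j(j-1)} .
\]
The function $\varphi$ is convex, and $\varphi(\rho)\le\rho^2$. For $z>0$, let
$\rho_z\in(0,1)$ solve $\rho=z(1-\rho)^2$, and put
\[
\Psi(z)=-2\log(1-\rho_z)-\rho_z .
\]

\begin{lemma}\label{lem:psi}
\begin{enumerate}
\item[(a)] $\Psi(z)=\min_{0<x\le1}\,[\log(1+zx)-\log x+x-1]$.
\item[(b)] $\Psi(z)=\max_{0\le\rho\le1}\,[\mathsf h(\rho)-\varphi(\rho)+\rho\log z]$.
\item[(c)] $\frac1\pi\int_0^\infty\Psi(\sigma^2/t^2)\,dt=\gamma\sigma$ for $\sigma>0$.
\item[(d)] $\Psi(z)-\log z\to-1$ as $z\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) the derivative is $1-1/(x+zx^2)$. It is increasing and vanishes at
$x=1-\rho_z$. In (b) the derivative is $\log(z(1-\rho)^2/\rho)$. It is
decreasing and vanishes at $\rho_z$. Substitution gives $\Psi(z)$ in both cases.

For (c), scale to $\sigma=1$ and write $t=(1-\rho)/\sqrt\rho$, so that
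$\rho=\rho_{1/t^2}$. Since $d\Psi/d\rho=(1+\rho)/(1-\rho)$, integration by parts
gives
\[
\int_0^\infty\Psi(t^{-2})\,dt=\int_0^1\frac{1+\rho}{\sqrt\rho}\,d\rho=\frac83 .
\]
For (d), $\Psi(z)-\log z=-\log\rho_z-\rho_z$ and $\rho_z\to1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:round}}\label{app:round}
The idea is to write the reciprocal of a determinant as a Gaussian average, and
then compare the determinantal sample with a Poisson sample for each value of
the Gaussian vector.

Replacing $(D,\mu)$ by $(D+\eta I,\mu+\eta)$ and letting $\eta\to0$, we may
assume $D\succ0$ and $\mu>0$. The hypothesis and its transpose show that $D$ and
$M$ commute. Choose coordinates in which $D=\diag(d_j)$ and $M=\diag(m_j)$. Then
$d_j=\mu$ whenever $m_j<1$. Fix $t>0$ and put
\[
Z=D^2/t^2=\diag(z_j),\qquad z_0=\mu^2/t^2,\qquad \beta=1+z_0 .
\]
For a multiset $T$ of indices, let $\Delta(T)=\det(I+Z\sum_{b\in T}u_bu_b^T)$.
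We shall prove
\begin{equation}\label{eq:goal}
\E\log\Delta(S)\ \ge\ \sum_jm_j\Psi(z_j).
\end{equation}
Integrating over $t$, with \eqref{eq:nuclear} and Lemma~\ref{lem:psi}(c), then
gives $\E\|DU_S\|_*\ge\gamma\sum_jm_jd_j$, as required.

\subsection{Two identities}
Let $g$ be a circular complex Gaussian vector with covariance $Z$. Put
\[
a_b=\exp(-|u_b^Tg|^2),\qquad C=\sum_bw_ba_bu_bu_b^T ,
\]
so that $0\preceq C\preceq M$. The Gaussian integral gives
$1/\Delta(T)=\E_g\prod_{b\in T}a_b$ for every multiset $T$.

For any numbers $s_b$, expanding $\prod_{b\in S}(1+(s_b-1))$ gives
\[
\E\prod_{b\in S}s_b=\det\big(I+(\diag(s)-I)K\big)
=\det\Big(I-M+\sum_bw_bs_bu_bu_b^T\Big).
\]
Taking $s_b=\beta a_b$ and averaging over $g$, we obtain
\begin{equation}\label{eq:id1}
\E\frac{\beta^{|S|}}{\Delta(S)}=\E_g\det(I-M+\beta C).
\end{equation}

Next let $T$ contain each $b$ with an independent Poisson$(w_b)$ multiplicity.
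For fixed $g$, weighting its law by $\prod_{b\in T}a_b$ gives
$e^{-\tr(M-C)}$ times the Poisson law with means $w_ba_b$. Moreover $\Delta$ is
affine in each multiplicity, because $u_bu_b^T$ has rank one. Hence
\[
\E_T\Big[\Delta(T)\prod_{b\in T}a_b\Big]=e^{-\tr(M-C)}\det(I+ZC).
\]
The average of the left side over $g$ is $\E_T[\Delta(T)/\Delta(T)]$. Therefore
\begin{equation}\label{eq:id2}
\E_g\big[e^{-\tr(M-C)}\det(I+ZC)\big]=1 .
\end{equation}

\subsection{A pointwise comparison}
We claim that every $0\preceq C\preceq M$ satisfies
\begin{equation}\label{eq:pointwise}
F(C):=\log\frac{\det(I-M+\beta C)}{\det(I+ZC)}+\tr(M-C)\ \le\
\sum_jm_j\big(\log\beta-\Psi(z_j)\big),
\end{equation}
where $\log0=-\infty$.

The diagonal matrix $R=Z^{-1}-(I-M)/\beta$ is positive definite. Indeed, if
$m_j<1$ then $z_j=z_0<\beta$. Up to an additive constant,
\[
F(C)=\log\det\big(I-R^{1/2}(Z^{-1}+C)^{-1}R^{1/2}\big)-\tr C .
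\]
Matrix inversion is operator convex, and $\log\det$ is increasing and concave.
So $F$ is concave. It is also invariant under conjugation by diagonal sign
matrices. Averaging over these shows that deleting the off-diagonal entries of
$C$ does not decrease $F$. It remains to prove, for $m=m_j$, $z=z_j$ and
$0\le x\le m$, that
\[
F_m(x):=\log\frac{1-m+\beta x}{1+zx}+m-x\ \le\ m\big(\log\beta-\Psi(z)\big).
\]
For $m=1$ this is Lemma~\ref{lem:psi}(a). For $m=0$ it is trivial.

Let $0<m<1$. Then $z=z_0$ and $\beta=1+z$. For this $z$ and every
$0\le x'\le m'\le1$,
\[
F_{m'}(x')=\int_{zx'-(m'-x')}^{zx'}\frac{s}{1+s}\,ds .
\]
The integrand is increasing, and it is negative for $s<0$. With
$l=\min(m-x,zx)$, it follows that
\[
F_m(x)\ \le\ \int_{zx-l}^{zx}\frac{s\,ds}{1+s}
\ \le\ m\int_{(zx-l)/m}^{zx/m}\frac{s\,ds}{1+s}
\ \le\ m\,F_1(1-l/m).
\]
The second inequality is a change of variable together with monotonicity. The
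third moves an interval of length $l/m$ to the right, since $1-l/m\ge x/m$.
The case $m=1$ now finishes the proof of \eqref{eq:pointwise}.

\subsection{Completion of the proof}
By \eqref{eq:id1}, \eqref{eq:pointwise} and \eqref{eq:id2},
\[
\log\E\frac{\beta^{|S|}}{\Delta(S)}\le(\tr M)\log\beta-\sum_jm_j\Psi(z_j).
\]
By Jensen's inequality the left side is at least
$(\tr M)\log\beta-\E\log\Delta(S)$. This proves \eqref{eq:goal}. \qed

\section{Proofs of the Lower Bounds}\label{app:hard}
We use the notation of Section~\ref{sec:construction}, with $s=q^{-3}$. In the
first two subsections, every labeling satisfies at most a fraction $s$ of the
edges.

\subsection{Expected volumes}
\begin{lemma}\label{lem:volume}
Let $\eta>0$. Let $q$ be large in terms of $\eta$, and let $m$ be large in terms
of $\eta$, $q$ and $L$. Then every fixed set $T$ of $\rho r\le r$ column indices
satisfies
\[
\E\det(W_T^TW_T)\le\exp\big(r(\eta-\varphi(\rho))\big).
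\]
\end{lemma}

\begin{proof}
Let $f_{i,a}$ be the fraction of the columns of $J_{i,a}R_{i,a}$ that lie in
$T$. All columns belonging to $i$ lie in a space of dimension at most
$dN=q\cdot dm$. So the determinant vanishes unless $\sum_af_{i,a}\le q$ for all
$i$, which we assume.

\emph{Step 1: reduction to counting.} Let $R$ be Haar distributed on $SO(n')$,
and let $\omega$ be the exterior product of $j$ prescribed columns of $R$. Then
$\E\,\omega\omega^T=\binom{n'}{j}^{-1}I$. To see this, note that changing the
sign of a column does not change $\omega\omega^T$, so we may take $R$ Haar on
$O(n')$. Invariance under signed permutations then forces a scalar matrix of
trace one. A uniformly random permutation matrix gives the same expectation.

A Gram determinant is the squared norm of the exterior product of its columns.
It is thus a quadratic form in each such $\omega$. We may therefore replace each
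$R_{i,a}$ by a random permutation matrix. This selects a uniformly random set of
$f_{i,a}dm$ columns of $J_{i,a}$.

Condition on these sets. If a column of some $O_{\xi,\ell}$ is selected twice,
the determinant is zero. Otherwise let $n_{\xi,\ell}$ count the selected columns
of $O_{\xi,\ell}$, and put $n_\xi=\sum_\ell n_{\xi,\ell}$. Replace the matrices
$O_{\xi,\ell}$ by random permutation matrices as well. The conditional
expectation becomes the probability that independent random subsets of $[N]$
are disjoint in every cell, namely
\begin{equation}\label{eq:birthday}
\prod_\xi\frac{(N)_{n_\xi}}{\prod_\ell(N)_{n_{\xi,\ell}}} .
\end{equation}
This is zero unless all $n_\xi\le N$. Comparing $\sum_{h<j}\log(1-h/N)$ with an
integral gives, for $0\le j\le N$,
\begin{equation}\label{eq:falling}
e^{-j^2/N}\le e^{-N\varphi(j/N)}\le (N)_j/N^j\le eN\,e^{-N\varphi(j/N)} .
\end{equation}
The average of $n_\xi/N$ over the cells is $\rho$, and $\varphi$ is convex. So
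\eqref{eq:birthday} is at most
\begin{equation}\label{eq:upper}
(eN)^{|\cC|}\,e^{-r\varphi(\rho)}\prod_{\xi,\ell}e^{n_{\xi,\ell}^2/N}.
\end{equation}

\emph{Step 2: different slots rarely use the same label.} For
$\xi=(j;i_1,\dots,i_q)$ put
\[
F_{\xi,\ell,h}=\sum_{a:\ \pi_{i_hj}(a)=\ell}f_{i_h,a}.
\]
The expected number of selections from group $h$ of $O_{\xi,\ell}$ is
$mF_{\xi,\ell,h}$.

Label each $i\in\cI$ independently, using $a$ with probability at least
$f_{i,a}/q$. Label each $j\in\cJ$ by projecting an independent copy of the label
of a random neighbor. For $h\ne h'$, the owners of slots $h$ and $h'$ in a random
cell are independent neighbors of a random $j$. Hence the expected fraction of
satisfied edges is at least
$(q^2|\cC|)^{-1}\sum_{\xi,\ell}F_{\xi,\ell,h}F_{\xi,\ell,h'}$. This quantity is
therefore at most $s$.

For each $(\xi,\ell)$, fix a slot $h^*$ that maximizes $F_{\xi,\ell,h}$. Write
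$n_{\xi,\ell}=n^*_{\xi,\ell}+n'_{\xi,\ell}$, where $n^*$ counts selections in
that slot and $n'$ counts selections in the other slots. Put
$\nu_{\xi,\ell}=\E n'_{\xi,\ell}$. By the choice of $h^*$,
$\nu_{\xi,\ell}^2\le m^2\sum_{h\ne h'}F_{\xi,\ell,h}F_{\xi,\ell,h'}$. Therefore
\begin{equation}\label{eq:nu}
\sum_{\xi,\ell}\nu_{\xi,\ell}^2/N\le m^2q^4s|\cC|/N=rq^2s=r/q .
\end{equation}
When no column is selected twice, $n^*_{\xi,\ell}\le m$. In that case
\begin{equation}\label{eq:split}
\sum_{\xi,\ell}n_{\xi,\ell}^2/N\le2r/q+2\sum_{\xi,\ell}(n'_{\xi,\ell})^2/N .
\end{equation}

\emph{Step 3: averaging over the selections.} Select each column of $J_{i,a}$
independently with probability $f_{i,a}$. The selected set has size exactly
$f_{i,a}dm$ with probability at least $1/(dm+1)$, and it is then uniform.
Passing to this model thus costs at most a factor $(dm+1)^{L|\cI|}$ in the
expectation of any nonnegative function.

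In the new model the $n'_{\xi,\ell}$ are independent. Each is a sum of
independent Bernoulli variables, with the same mean $\nu$ as before. So
$\Pr(n'=j)\le\nu^j/j!\le(e\nu/j)^j$. For $2e^3\nu<j\le N$ this gives
$e^{2j^2/N}\Pr(n'=j)\le2^{-j}$. Consequently
\[
\E\big[e^{2(n')^2/N}\mathbf 1_{n'\le N}\big]\le e^{8e^6\nu^2/N}+1\le2e^{8e^6\nu^2/N}.
\]
Combining this with \eqref{eq:upper}, \eqref{eq:nu} and \eqref{eq:split}, we get
\[
\frac1r\log\E\det(W_T^TW_T)\le-\varphi(\rho)+\frac{2+8e^6}{q}
+\frac{\log(eN)+L\log2}{N}+\frac{L\log(dm+1)}{dm}.
\]
Choose $q$ and then $m$. Since $N,dm\ge m$, neither choice depends on the
instance.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}
By Cauchy--Schwarz, every $r\times r$ matrix $B$ satisfies
\begin{equation}\label{eq:weights}
\max_{Y^TY=I}\sum_i\ip{B_i}{Y_i}^2=\frac1r\max_{\|c\|_2^2=r}\|B\diag(c)\|_*^2 .
\end{equation}

\emph{One selection.} Fix the column indices of $B$, fix $c$ with
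$\|c\|_2^2=r$, and put $B_c=B\diag(c)$. Expand $\det(I+zB_c^TB_c)$ into principal
minors. Minors with a repeated column vanish. Maclaurin's inequality gives
$\sum_{|T|=j}\prod_{i\in T}c_i^2\le\binom rj\le e^{r\mathsf h(j/r)}$. By
Lemmas~\ref{lem:volume} and \ref{lem:psi}(b), for all $z>0$,
\begin{equation}\label{eq:logdet}
\E\log\det(I+zB_c^TB_c)\le\log\E\det(I+zB_c^TB_c)\le r(\Psi(z)+2\eta).
\end{equation}
Here we take $m$, and hence $r$, so large that $\log(r+1)\le\eta r$. Also
$\log\det(I+zB_c^TB_c)\le zr$. In \eqref{eq:nuclear}, use \eqref{eq:logdet} for
$t\le\eta^{-1/2}$ and this last bound for larger $t$. We obtain
\[
\E\|B_c\|_*\le r(\gamma+3\sqrt\eta/\pi)\le r(\gamma+\sqrt\eta).
\]

\emph{All selections.} We use concentration on a product of special orthogonal
groups \cite[Theorem~5.17]{meckes}. Suppose the groups have sizes at least
$m\ge3$, and $\Phi$ is $\Lambda$-Lipschitz for the $\ell_2$-sum of the Frobenius
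metrics. Then
\[
\Pr(\Phi\ge\E\Phi+t)\le\exp(-c_0mt^2/\Lambda^2)
\]
for an absolute constant $c_0>0$.

Each column of an $O_{\xi,\ell}$ occurs in at most $L$ of the $J_{i,a}$. So $W$
is a $\sqrt{L+1}$-Lipschitz function of the Haar matrices. Grouping repeated
columns and using Cauchy--Schwarz shows that $\|B_c\|_*$ is a
$\sqrt r$-Lipschitz function of $W$. Hence
\[
\Pr\big(\|B_c\|_*>r(\gamma+\sqrt\eta+\eta)\big)\le\exp\big(-c_0m\eta^2r/(L+1)\big).
\]
There are at most $2^{(L+1)r}$ multisets of $r$ column indices. The sphere
$\|c\|_2^2=r$ has an $\eta\sqrt r$-net of size at most $(3/\eta)^r$. For a large
constant $m$, a union bound covers all of these choices with probability at
least $0.995$. Since $c\mapsto\|B_c\|_*$ is a norm, its maximum on the sphere is
at most $(1-\eta)^{-1}$ times its maximum on the net. For small $\eta$,
\eqref{eq:weights} gives the first assertion.

\emph{Determinants.} We may assume that the columns of $B$ have distinct
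indices. Fix $z$ with $\Psi(z)-\log z\le-1+\delta/2$, by
Lemma~\ref{lem:psi}(d). The gradient of $\log\det(I+zB^TB)$ in $B$ has operator
norm at most $\sqrt z$. So this function is $\sqrt{zr}$-Lipschitz in $W$.
Apply \eqref{eq:logdet} with $c=(1,\dots,1)$ and the same union bound, enlarging
$m$ if necessary. With probability at least $0.995$, every such $B$ satisfies
\[
\det(B)^2\le z^{-r}\det(I+zB^TB)\le e^{r(\Psi(z)-\log z+3\eta)}\le e^{-(1-\delta)r},
\]
provided $\eta\le\delta/6$. The parameters $q$, $L$ and $m$ depend only on
$\delta$, so the construction takes polynomial time. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}
Fix a large $L$. Let $W$ have $Lr$ independent uniform unit columns in $\R^r$,
let $\cY$ be their list, and let $r\to\infty$. Any $j$ columns have expected Gram
determinant $(r)_j/r^j$. By \eqref{eq:falling}, the conclusion of
Lemma~\ref{lem:volume} holds. View the columns as first columns of independent
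Haar matrices in $SO(r)$. The preceding argument then shows that, with high
probability,
\[
\max_{Y^TY=I}\sum_i\max_{y\in\cY}\ip{y}{Y_i}^2\le(\gamma^2+\delta/2)r .
\]
The standard bounds on the norm of a Gaussian matrix \cite{ds} and on its column
lengths give $\|W\|\le\sqrt L+2$ with probability tending to one. Then
$M_y=yy^T/(\sqrt L+2)^2$ is feasible in \eqref{eq:primal}, with value
$rL/(\sqrt L+2)^2$. This proves the first claim for large $L$. A larger constant
in Theorem~\ref{thm:round} would contradict it through \eqref{eq:ratio}. \qed

\section{Polynomial-Time Implementation}\label{app:impl}
Assume $A\ne0$, and scale it so that its longest column has length one. Then
$1\le\OPT\le p$. We always put this column in $\cY$, so that
$1\le\SDP(\cY)\le rp$.

\subsection{Proof of Proposition~\ref{prop:list}}
We may assume $\alpha\ge1/p$, since the best coordinate vector achieves this.
Take a geometric grid with ratio $1-\delta/2$ covering $[1/(2p),p]$. For each
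grid value $v$, run the ellipsoid method \cite{gls} in the region
\[
H\succeq0,\qquad \mu\ge\delta v/(8r),\qquad \tr H+\mu r\le v .
\]
At a point of this region, call the solver on $A^TD^{-1}A$, and let $y$ be the
resulting candidate.

If $y^TD^{-1}y>1$, add $y$ to $\cY$. With $u=D^{-1}y$, the linear inequality
$u^TD'u\ge\ip uy^2$ holds for all $D'\succeq yy^T$ and fails at $D$. Use it as a
cut. If $y^TD^{-1}y\le1$, stop this run. In that case $D/\alpha\succeq y'y'^T$
for every candidate $y'$, and so $\OPT\le v/\alpha$.

Some grid value satisfies $(1-\delta/2)\alpha\OPT\le v<\alpha\OPT$. Its run
always finds a cut. After polynomially many steps, the part of the region that
satisfies all cuts contains no ball of radius $\delta v/(32n)$.

Suppose that \eqref{eq:dual} had a feasible point $(H,\mu)$ of value at most
$(1-\delta/2)v$. Then that part would contain the ball of this radius centered at
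$(H+\frac{\delta v}{8n}I,\ \mu+\frac{\delta v}{4r})$. Hence
$\SDP(\cY)>(1-\delta/2)v\ge(1-\delta)\alpha\OPT$. \qed

\subsection{Inexact solutions of the relaxation}
Compute feasible solutions of \eqref{eq:primal} and \eqref{eq:dual} with duality
gap at most $\eta<1/16$. Then $\|D\|\le rp+1$, and
\[
\sum_bw_bu_b^T(D-y_by_b^T)u_b\le\eta,\qquad \tr H(I-M)\le\eta .
\]
The first bound shows that the matrix $B$ of Algorithm~\ref{alg} satisfies
\[
\E\|B-DU_S\|_*\le\sum_bw_b\|(D-y_by_b^T)u_b\|_2\le(r\|D\|\eta)^{1/2}.
\]
Let $P$ project onto the eigenvectors of $H$ with eigenvalue above $\sqrt\eta$.
The second bound gives $\|(I-M)P\|\le\eta^{1/4}$. Put $\theta=2\eta^{1/4}$ and
\[
D'=HP+\mu I,\qquad M'=I-(1-\theta)(I-P)(I-M)(I-P).
\]
Then $\|D-D'\|\le\sqrt\eta$ and $(D'-\mu I)(I-M')=0$. Also $M'\preceq I$ and
$0\preceq M'-(1-\theta)M\preceq2\theta I$.

Multiply the frame weights by $1-\theta$, and add vectors of total weight at
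most $2\theta n$ to obtain a frame with matrix $M'$. On the old indices, its
sample has the law of $S$ with each element deleted independently with
probability $\theta$. Deleting columns does not increase the nuclear norm. So
Theorem~\ref{thm:round}, applied to the new frame, gives
\[
\E\|D'U_S\|_*\ge\gamma(1-\theta)\tr(D'M)-2\theta n\|D\| .
\]
Finally $\tr(DM)\ge\SDP(\cY)-\eta$. Together these bounds give
\[
\E\|B\|_*\ge\gamma\,\SDP(\cY)-\mathrm{poly}(n,p)\,\eta^{1/4}.
\]
The rest of the proof of Theorem~\ref{thm:oracle} applies with $B$ in place of
$DU_S$. It therefore suffices to take $\eta$ inverse polynomial in $n$, $p$ and
$1/\delta$.

\begin{thebibliography}{99}\small
\bibitem{hu} Z. Hu, G. Pan, Y. Wang, Z. Wu. Sparse principal component analysis via rotation and truncation. arXiv:1403.1430, 2014.
\bibitem{journee} M. Journ\'ee, Y. Nesterov, P. Richt\'arik, R. Sepulchre. Generalized power method for sparse principal component analysis. \emph{J. Mach. Learn. Res.} 11, 2010.
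\bibitem{yuan} X.-T. Yuan, T. Zhang. Truncated power method for sparse eigenvalue problems. \emph{J. Mach. Learn. Res.} 14, 2013.
\bibitem{solari} O. Shams Solari. Polar ascent for sparse PCA on the Stiefel manifold: exact models, finite identification and local rates. arXiv:2610.25721, 2026.
\bibitem{rohe} K. Rohe, M. Zeng. Vintage factor analysis with Varimax performs statistical inference. \emph{J. R. Stat. Soc. B} 85, 2023.
\bibitem{chan} S. O. Chan, D. Papailiopoulos, A. Rubinstein. On the approximability of sparse PCA. \emph{COLT}, 2016.
\bibitem{asteris} M. Asteris, D. Papailiopoulos, A. Kyrillidis, A. G. Dimakis. Sparse PCA via bipartite matchings. arXiv:1508.00625, 2015.
\bibitem{delpia} A. Del Pia, D. Zhou. Sparse PCA with overlapping supports: NP-hardness and an FPTAS. arXiv:2611.15810, 2026.
\bibitem{corywright} R. Cory-Wright, J. Pauphilet. Sparse PCA with multiple components. arXiv:2209.14790, 2022.
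\bibitem{kumar} S. Kumar, P. Sarkar, K. Tian, P. Zhang. Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607, 2026.
\bibitem{bks} A. S. Bandeira, C. Kennedy, A. Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. \emph{Math. Program.} 160, 2016.
\bibitem{montanaro} A. Montanaro. On the distinguishability of random quantum states. \emph{Comm. Math. Phys.} 273, 2007.
\bibitem{nikolov} A. Nikolov. Randomized rounding for the largest simplex problem. \emph{STOC}, 2015.
\bibitem{disumma} M. Di Summa, F. Eisenbrand, Y. Faenza, C. Moldenhauer. On largest volume simplices and sub-determinants. \emph{SODA}, 2015.
\bibitem{nst} A. Nikolov, M. Singh, U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. \emph{SODA}, 2019.
\bibitem{dlm} M. Derezi\'nski, F. Liang, M. W. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. \emph{NeurIPS}, 2020.
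\bibitem{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
\bibitem{hough} J. B. Hough, M. Krishnapur, Y. Peres, B. Vir\'ag. Determinantal processes and independence. \emph{Probab. Surv.} 3, 2006.
\bibitem{ykl} H. P. Yuen, R. S. Kennedy, M. Lax. Optimum testing of multiple hypotheses in quantum detection theory. \emph{IEEE Trans. Inform. Theory} 21, 1975.
\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem{raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{ko} M. Kotowski, M. Oszmaniec. Pretty-good simulation of all quantum measurements by projective measurements. arXiv:2501.09339, 2025.
\bibitem{meckes} E. S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
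\bibitem{ds} K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 2001.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\end{thebibliography}
\end{document}
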